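# A Stale Snapshot as a Rank Regularizer for Over-Parameterized Low-Rank Matrix Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

The variance-reduced algorithm of Wang, Zhang and Gu (2017) forms its control variate in matrix space and multiplies it by the *current* factor. Its analysis assumes a known rank and an accurate starting point. We ask what the algorithm does without either, and show that the answer is decided by the epoch length. For positive semidefinite matrix sensing with traceless Gaussian measurements, we run it with a full $d\times d$ factor from a large multiple of the identity. With epochs of ordinary length it never approaches the target, and neither do gradient descent and stochastic gradient descent at the same step size. A single long epoch, however, recovers a rank-$r$ matrix of condition number $\kappa$ to accuracy $\epsilon$. It needs $\widetilde O((r\kappa)^4d)$ measurements, independently of $\epsilon$, and $\mathrm{poly}(d/\epsilon)$ iterations. We also determine the rate of convergence up to a factor $1+o(1)$ in the exponent. No rank information, rank penalty or injected noise is used: the regularization comes from the outdated snapshot.

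## 1 Introduction

Low-rank matrix recovery is the task of reconstructing a matrix $X^*$ of small rank from far fewer measurements than it has entries. Nuclear norm minimization solves it with nearly the fewest measurements possible (Recht et al., 2010; Negahban and Wainwright, 2011). At large scale one usually factorizes the unknown and runs a gradient method on the factors (Tu et al., 2016).

To lower the cost per iteration, Wang et al. (2017) combined factorization with the stochastic variance-reduced gradient (SVRG) of Johnson and Zhang (2013). Given a snapshot $\widetilde X$, they update the left factor of $X=UV^\top$ along
$$\big(\nabla\mathcal L_i(X)-\nabla\mathcal L_i(\widetilde X)+\nabla\mathcal L(\widetilde X)\big)V,$$
where $\mathcal L$ is the average of the component losses $\mathcal L_i$. Ordinary SVRG would multiply the last two terms by the snapshot factor instead. Their theorem requires factors of width exactly $r$ and a separate initialization phase. In that regime the solution is locally unique, so the estimator affects only how quickly it is found.

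When the rank is unknown and the factors are square, many matrices fit the data. This raises a different question: *which solution does this estimator select?* One might expect the same one as gradient descent, since variance reduction is designed to imitate the full gradient.

In this paper we show that this expectation fails for long epochs. Once the data are fitted, the noise of stochastic gradient descent (SGD) vanishes. The noise of the estimator above persists, because the control variate still carries the residuals of the snapshot. It acts on the factor by left multiplication with a random matrix, which slowly contracts volume. We prove that this contraction removes exactly the superfluous directions.

### 1.1 Our Contributions

- We prove that one long epoch recovers $X^*$ in polynomial time from a large initialization with square factors (Theorem 4.4, Corollary 4.8). To our knowledge, this is the first recovery guarantee for a factored variance-reduced method that needs neither the rank nor an accurate start.

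- We show that the age of the snapshot is responsible. With the same data, start and step size, gradient descent, SGD and the same algorithm with ordinary epochs all stay near their initial point (Theorem 4.6).

- We analyze a noise-induced flow that lacks the gradient structure on which the theory of label noise rests. The snapshot noise has unequal variances, which adds a rotation to the flow. We show that the flow nevertheless obeys an approximate damped Gauss–Newton equation, and we control that equation by a matrix logarithm.

### 1.2 Organization and Notation

Section 2 reviews related work and Section 3 describes the algorithm. Section 4 states the results, Section 5 proves them, and Section 6 concludes. The appendices contain the remaining proofs.

We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral (or Euclidean), Frobenius and nuclear norms. We set $\langle A,B\rangle=\mathrm{tr}(A^\top B)$ and $[A,B]=AB-BA$, and $\mathbf e_i$ is a standard basis vector. The letter $C$ and the symbols $\lesssim,\asymp$ involve constants depending only on the constant $C_0$ of Section 4. The dimension $d$ is assumed large in terms of $C_0$.

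## 2 Related Work

### 2.1 Nonconvex Low-Rank Matrix Recovery

The guarantees for factored SVRG in Wang et al. (2017), Zhang et al. (2017) and Zeng et al. (2021) concern factors of prescribed rank started near a solution. For over-parameterized factors, gradient descent finds the low-rank solution from a *small* initialization (Gunasekar et al., 2017; Li et al., 2018; Stöger and Soltanolkotabi, 2021). From a large initialization it behaves like a linear method (Chizat et al., 2019). Theorem 4.6 extends the standard argument for this to ordinary epochs.

### 2.2 Stochastic Gradient Noise and Its Implicit Bias

The closest work concerns noise injected into the labels. It drives SGD toward minimizers whose Hessian has small trace (Blanc et al., 2020; Damian et al., 2021). This yields sparse recovery in diagonal models (HaoChen et al., 2021; Li et al., 2022). For matrices, Ding et al. (2024) and Gatmiry et al. (2023) prove that the flattest interpolant is accurate. The recent preprint arXiv:2612.13581 studies how label noise carries matrix sensing away from the solution of gradient descent and toward the target. Andriushchenko et al. (2023) observe that SGD with large steps mimics label noise.

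For a general noise covariance, Li et al. (2022), building on Katzenberger (1991), identify the limiting dynamics as the step size tends to zero. The flow (3.4) below is of that type. Their theorem gives no rate in the step size and does not say where the flow goes. Their recovery result uses the fact that label noise produces a gradient flow. Here the algorithm dictates the covariance, and that fact is unavailable.

We borrow three further ideas. The decay of a determinant under label noise appears in Varre et al. (2024). The potential $\langle X^*,\log X\rangle$ is standard in matrix mirror descent (Tsuda et al., 2005; Wu and Rebeschini, 2021). Our averaging argument is a quantitative form of the perturbed test function method (Kushner, 1984).

## 3 Methodology

### 3.1 Variance-Reduced Gradient with Square Factors

Let $X^*\succeq0$ be a $d\times d$ matrix with nonzero eigenvalues $\sigma_1\ge\dots\ge\sigma_r$, and let $\kappa=\sigma_1/\sigma_r$. We choose units so that $\mathrm{tr}X^*=1$ and put $R=1/\sigma_r$, so that $r\le R\le r\kappa$. We observe $y_i=\langle A_i,X^*\rangle$ for $i=1,\dots,N$, where the $A_i$ are symmetric and traceless. Such matrices form a space of dimension $D=d(d+1)/2-1$. Define
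$$\mathcal A(X)=(\langle A_i,X\rangle)_{i\le N},\qquad \mathcal A^*(v)=\sum_iv_iA_i,\qquad \mathcal H=\frac{\mathcal A^*\mathcal A}N,\qquad \mathcal B(S)=\sum_{i,j}S_{ij}A_iA_j .$$
The component losses are $\mathcal L_i(X)=\frac12(\langle A_i,X\rangle-y_i)^2$.

We run Algorithm 1 of Wang et al. (2017) with batch size one and no constraints, from $U=V=\alpha I_d$ with $\alpha\ge1$. (In their $V$-update we read the full gradient as taken at the snapshot.) All gradients are symmetric, so the factors stay equal and their balancing penalty has zero gradient. The method reduces to the following.

> **Algorithm 1.** Input: step size $\eta$, epoch length $m$, and $\widetilde U=\alpha I$. In each epoch:
>
> 1. Set $U_0=\widetilde U$ and $\widetilde X=\widetilde U\widetilde U^\top$.
> 2. For $t=0,\dots,m-1$, draw $i$ uniformly and, with $X_t=U_tU_t^\top$, set
> $$U_{t+1}=U_t-\eta\big(\nabla\mathcal L_i(X_t)-\nabla\mathcal L_i(\widetilde X)+\nabla\mathcal L(\widetilde X)\big)U_t.$$
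> 3. Set $\widetilde U=U_t$ for a uniformly random $t\in\{0,\dots,m-1\}$.
>
> Output: $\widetilde U\widetilde U^\top$.

Let $p_t=\mathcal A(X_t)-y$ be the residual and $\widetilde p$ the residual of the snapshot. Then
$$U_{t+1}=\big(I-\eta\mathcal A^*(g_t)\big)U_t,\qquad g_t=(p_{t,i}-\widetilde p_i)\mathbf e_i+\widetilde p/N,\qquad \mathbb E_tg_t=p_t/N, \tag{3.1}$$
where $\mathbb E_t$ is the expectation given the past. In the first epoch $\widetilde p=-y$. Hence, even at $p_t=0$, the vector $g_t$ has covariance
$$\Sigma=\mathrm{diag}(y_1^2,\dots,y_N^2)/N-yy^\top/N^2 .$$

### 3.2 The Slow Flow

Put $\nu^2=\mathrm{tr}\,\mathcal B(\Sigma)/d$ and $M=\mathcal B(\Sigma)/\nu^2$, so that $\mathrm{tr}M=d$. For an $N\times N$ matrix $K\succ0$, let $\mathcal S_K(Z)$ be the solution $S$ of $KS+SK=Z$. Define
$$B_K=\mathcal B\big(K\mathcal S_K(\Sigma)\big)/\nu^2=M/2+\Omega_K. \tag{3.2}$$
The matrix $\Omega_K$ is antisymmetric. It would vanish if $\Sigma$ were a multiple of the identity, as it is for label noise.

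For $X\succeq0$ let $K(X)_{ij}=\mathrm{tr}(A_iXA_j)$. When $K(X)\succ0$, write $B=B_{K(X)}$ and $\Omega=\Omega_{K(X)}$, and let $\Lambda=\mathcal A^*(\lambda)$, where $\lambda$ solves
$$K(X)\lambda=\mathcal A(\Lambda X)=\mathcal A(BX). \tag{3.3}$$
We will show that, in the slow time $\tau=\nu^2\eta^2t$, the first epoch follows
$$\dot X=(\Lambda-B)X+X(\Lambda-B)^\top. \tag{3.4}$$
Here $M$ shrinks $X$, the matrix $\Omega$ rotates it, and $\Lambda$ keeps the data fitted.

## 4 Main Theory

Define
$$\delta=\sqrt{d/N},\qquad \delta'=\sqrt N/d,\qquad \theta=\delta+\delta',\qquad \ell=\log(d\alpha^2).$$
We assume throughout that
$$4R^4\ell^{50}\,d\ \le\ N\ \le\ d^2/(4R^4\ell^{50}). \tag{4.1}$$
The upper bound keeps the problem underdetermined. It follows that $\theta R^2\ell^{25}\le1$. Since $\delta\delta'=d^{-1/2}$, also $R\le d^{1/8}$ and $\ell\le d^{1/100}$.

We need three conditions with a constant $C_0$. Section 4.2 shows that all three hold for Gaussian measurements.

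**Condition 4.1** (Restricted Strong Convexity and Smoothness). Every symmetric $Z$ satisfies
$$\big|\,\|\mathcal A(Z)\|_2/\sqrt N-\|Z\|_F\big|\le C_0\delta\|Z\|_*.$$

**Condition 4.2** (Near Orthogonality). $\|\mathcal A\mathcal A^*/D-I_N\|_2\le C_0\delta'$.

**Condition 4.3** (Snapshot Noise). We have $1\le\nu^2\le d$ and $\|M-I\|_2\le C_0\ell^2/\sqrt N$. For every $K\succ0$, we have $\|\Omega_K\|_2\le C_0\ell^2$ and $\|\Omega_K\|_*\le C_0\ell^2\sqrt N$.

The last condition allows the rotation to be stronger than the shrinkage in spectral norm.

### 4.1 Results for the Generic Setting

**Theorem 4.4** (One Long Epoch). Suppose (4.1) and Conditions 4.1–4.3 hold. There is a constant $C_1$ with the following property. Let $\bar\tau\ge\ell$ and $\eta\le e^{-C_1\bar\tau}$. With probability at least $1-\eta$, every iterate of the first epoch with $\tau_t:=\nu^2\eta^2t\in[\ell,\bar\tau]$ satisfies
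$$\tfrac14e^{-(1+1/\ell)\tau_t}\ \le\ \|X_t-X^*\|_F\ \le\ e^{-(1-1/\ell)(\tau_t-\ell)} .$$

**Remark 4.5.** Accuracy $\epsilon$ needs only $\bar\tau=\ell+2\log(1/\epsilon)$, so the step size and the epoch length are polynomial in $d\alpha^2/\epsilon$. The rate per iteration is $(1\pm1/\ell)\nu^2\eta^2$, and $\nu$ can be computed from the data. The proof uses the product form (3.1) throughout. Ordinary SVRG does not have this form, and we make no claim about it.

**Theorem 4.6** (Ordinary Epochs). Suppose (4.1) and Conditions 4.1 and 4.2 hold, and let $\eta\le e^{-C_1\ell}$. Starting from $\alpha I$, run any one of the following:

- gradient descent, that is, $g_t=p_t/N$ in (3.1);
- SGD, that is, $g_t=p_{t,i}\mathbf e_i$;
- Algorithm 1 with any number of epochs of length $m\in[\eta^{-1},\eta^{-4/3}]$.

With probability at least $1-C\sqrt{\delta'}$, every iterate satisfies $\|X_t-\alpha^2I\|_F\le3\sqrt{\delta'}\,\|X^*\|_F$.

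**Remark 4.7.** These methods therefore have error at least $(1-o(1))\|X^*\|_F$ at all times, even after the best multiple of the identity is subtracted. The parameter choice of Wang et al. (2017, Remark 4.8) has $m$ proportional to $\eta^{-1}$. Recovery takes place at $m$ proportional to $\eta^{-2}$.

### 4.2 Implications for Gaussian Matrix Sensing

**Corollary 4.8.** Let the $A_i$ be independent standard Gaussian vectors in the space of traceless symmetric matrices, and assume (4.1). With probability at least $1-d^{-10}$, Conditions 4.1–4.3 hold with an absolute constant $C_0$, and $\nu^2=(1+o(1))\,d\|X^*\|_F^2/2$.

On this event, for any $\epsilon\in(0,1)$, set
$$\bar\tau=20\big(\ell+2\log(1/\epsilon)\big),\qquad \eta=e^{-C_1\bar\tau},\qquad m=\lfloor\bar\tau/(\nu^2\eta^2)\rfloor=(d\alpha^2/\epsilon)^{O(1)}.$$
The output of one epoch is within $\epsilon$ of $X^*$ in Frobenius norm with probability at least $0.9$. The last iterate is within $\epsilon$ with probability at least $1-\eta$.

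**Remark 4.9.** The required sample size is nearly linear in $d$ and does not depend on $\epsilon$. It is not optimal in $r$ and $\kappa$, and we have not optimized the powers of $\ell$ or the constant $C_1$. The result describes which solution the algorithm selects; it does not offer a faster solver.

## 5 Proof of the Main Theory

We write $O_*(x)$ for a quantity of norm at most $(e^{\bar\tau}\log(1/\eta))^Cx$, with $\bar\tau=\ell$ in Section 5.2. For $C_1$ large, this prefactor is at most $\eta^{-1/10}$. The numbers $d,N,\alpha$ and $\|A_i\|_F$ are $O_*(1)$.

Let $\mathbb B=\{U:\|U-\alpha I\|_F\le1/4\}$. Conditions 4.1 and 4.2 give
$$\|y\|_2\le2\sqrt N\|X^*\|_F,\qquad \tfrac14\alpha^2D\,I\preceq K(UU^\top)\preceq2\alpha^2D\,I\quad\text{on }\mathbb B. \tag{5.1}$$
Put $\xi=-\eta g_t$ and $K=K(X_t)$. The bilinear map $\beta(v,v')=\mathcal A\big(\mathcal A^*(v)X_t\mathcal A^*(v')\big)$ is symmetric, and (3.1) gives
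$$p_{t+1}=p_t+2K\xi+\beta(\xi,\xi). \tag{5.2}$$

### 5.1 Proof of Theorem 4.4

**Definition 5.1.** Let $a=a(\tau)=\alpha^2e^{-\tau}$. A *$\zeta$-trajectory* is a continuous, piecewise smooth path $X(\tau)\succeq0$ on an interval $[0,\tau']\subseteq[0,\bar\tau]$, along which $K(X)\succ0$ and:

- (T1) equation (3.4) holds up to an error of Frobenius norm at most $\zeta$;
- (T2) $\|\mathcal A(X-X^*)\|_2\le\zeta$;
- (T3) $\det(X+\zeta I)\ge a^d$;
- (T4) $X(0)\succeq\alpha^2I/2$ and $\mathrm{tr}X(0)\le(d+1)\alpha^2$.

Let $h=\nu^2\eta^2$ and $t_0=\lceil N\log(1/\eta)/(\eta\alpha^2D)\rceil$. Let $\bar t$ be the smaller of $\lfloor\bar\tau/h\rfloor$ and the first time at which $U_t$ leaves
$$\mathcal D=\{U:\|U\|_F^2\le e^{3\bar\tau},\ K(UU^\top)\succeq e^{-3\bar\tau}I\}.$$
We use two lemmas, proved in Appendices B.1 and B.2.

**Lemma 5.2** (Averaging). With probability at least $1-\eta$, we have $\bar t>t_0$, and there is an $\eta^{1/3}$-trajectory with $\|X(h(t-t_0))-X_t\|_F\le\eta^{1/3}$ for $t_0\le t\le\bar t$.

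**Lemma 5.3** (Convergence of the Flow). There is a constant $C_2$ such that, for $\zeta\le e^{-C_2\bar\tau}$, every $\zeta$-trajectory satisfies $\mathrm{tr}X\le e^{2\bar\tau}$ and $K(X)\succeq e^{-2\bar\tau}I$. For $\tau\ge\ell-1$ it also satisfies
$$\|X-X^*\|_F\le\tfrac14e^{-(1-1/\ell)(\tau-\ell)}.$$

*Proof of Theorem 4.4.* Take $C_1$ large and apply Lemma 5.3 to the trajectory of Lemma 5.2, with $\zeta=\eta^{1/3}$. Its first two bounds show that $U_{\bar t}\in\mathcal D$, so $\bar t=\lfloor\bar\tau/h\rfloor$. Since $ht_0=O_*(\eta)$, its third bound gives the upper bound of the theorem.

For the lower bound, let $\tau=h(t-t_0)$ and $x=\|X(\tau)+\zeta I-X^*\|_2$, which is at most $1$. Weyl's inequality and (T3) give $e^{-\tau d}\le2^rx^{d-r}$. Hence $x\ge\frac12e^{-(1+1/\ell)\tau}$. Finally, $\|X_t-X^*\|_F\ge x-2\zeta$. ∎

### 5.2 Proof of Theorem 4.6

Cut gradient descent and SGD into epochs of length $m=\lceil1/\eta\rceil$. All three methods then satisfy $\mathbb E_tg_t=p_t/N$ and $\|g_t\|_2\le\|p_t\|_2+2\|\widetilde p\|_2$, where $\widetilde p$ is the residual at the start of the epoch. When an iterate first leaves $\mathbb B$, freeze the process and set all residuals from then on to zero.

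Let $\varkappa=\eta\alpha^2D/(2N)$. By (5.1) and (5.2),
$$\mathbb E_t\|p_{t+1}\|_2^2\le(1-\varkappa)\|p_t\|_2^2+O_*(\eta^2)\|\widetilde p\|_2^2.$$
Therefore $\mathbb E\|p_t\|_2^2\le\big((1-\varkappa)^t+O_*(\eta)\big)\mathbb E\|\widetilde p\|_2^2$. As $\varkappa m\ge D/(2N)$ is large, $\mathbb E\|\widetilde p\|_2^2$ falls by a factor of at least $4$ per epoch.

Within an epoch, the conditional mean of a step has norm at most $\eta\sqrt{2\alpha^2D}\,\|p_t\|_2/N$. Sum these means, and apply Doob's inequality to the martingale part, to get
$$\mathbb E\max_t\|U_t-U_0\|_F\le\Big(\frac C{\alpha d}+O_*\big(m\eta^{3/2}+\eta\sqrt m\big)\Big)\big(\mathbb E\|\widetilde p\|_2^2\big)^{1/2}.$$
The first term dominates because $m\le\eta^{-4/3}$. Summing over the epochs and using (5.1) gives $\mathbb E\sup\|U-\alpha I\|_F\lesssim\delta'\|X^*\|_F/\alpha$.

By Markov's inequality, with probability at least $1-C\sqrt{\delta'}$ the supremum is at most $\sqrt{\delta'}\|X^*\|_F/\alpha<1/4$. On this event the process is never frozen, and $\|UU^\top-\alpha^2I\|_F\le3\alpha\|U-\alpha I\|_F$. ∎

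## 6 Conclusions

With square factors, the epoch length decides which solution the estimator of Wang et al. (2017) selects. Ordinary epochs leave the iterate near its start, while one long epoch recovers the low-rank matrix. Our proof covers noiseless, positive semidefinite targets with traceless measurements, over a polynomially long window. Rectangular targets, noisy observations, the optimal dependence on $r\kappa$, and the behavior of ordinary SVRG remain open.

## A Proofs of Specific Models

### A.1 Proof of Corollary 4.8

We need a bound that does not depend on the conditioning of $K$. It rests on the triangular truncation estimate of Kwapień and Pełczyński (1970), whose short proof we include.

**Lemma A.1.** For every $K\succ0$, we have $\|K\mathcal S_K(\Sigma)\|_2\le\lceil\log_22N\rceil\,\|\Sigma\|_2$.

*Proof.* Work in an eigenbasis of $K$, with eigenvalues $k_i$. The entries of $K\mathcal S_K(\Sigma)$ are $\Sigma_{ij}$ times
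$$\frac{k_i}{k_i+k_j}=\int_0^\infty\mathbb 1\{k_i>xk_j\}\frac{dx}{(1+x)^2}.$$
Fix $x$ and replace the numbers $k_i$ and $xk_j$ by their ranks in $\{0,\dots,2N-1\}$, with equal numbers receiving equal ranks. Split the pairs with $k_i>xk_j$ according to the first binary digit in which their ranks differ. For each digit, these pairs form rectangles with disjoint row sets and disjoint column sets. Restricting a matrix to such a pattern does not increase its spectral norm. ∎

*Proof of Corollary 4.8.* **Conditions 4.1 and 4.2.** The traceless symmetric matrices with $\|Z\|_*\le1$ have Gaussian width at most $\mathbb E\|A_1\|_2\lesssim\sqrt d$. Lemma D.1 with $u=\sqrt d$ thus gives Condition 4.1 for traceless $Z$. For general $Z$, subtract $(\mathrm{tr}Z/d)I$. This leaves $\mathcal A(Z)$ unchanged, at most doubles the nuclear norm, and changes the Frobenius norm by at most $\|Z\|_*/\sqrt d\le\delta\|Z\|_*$. Condition 4.2 is Lemma D.1 for $\mathcal A^*$ on the unit sphere of $\mathbb R^N$, with $u=\sqrt N$.

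**The matrix $M$.** Let $X^\circ=X^*-I/d$ and $\rho=\|X^\circ\|_F=(1+o(1))\|X^*\|_F$. Decomposing $A_i$ along $X^\circ$ gives
$$\mathbb E[y_i^2A_i^2]=\rho^2(D/d)I+2(X^\circ)^2.$$
For each $i$, the bounds $y_i^2\le C\rho^2\log d$ and $\|A_i\|_2^2\le Cd$ fail with probability at most $d^{-20}$. By Cauchy–Schwarz, truncating to this event changes the mean by $O(\rho^2)$. We apply Lemma D.2 to the truncated matrices.

We have $\mathcal B(\Sigma)=\frac1N\sum_iy_i^2A_i^2-\mathcal A^*(y/N)^2$, and $\|\mathcal A^*(y/N)\|_2\lesssim\rho$ by Lemma C.1(b) and (5.1). Therefore
$$\|\mathcal B(\Sigma)-\rho^2(D/d)I\|_2\lesssim\rho^2d\,\ell^2/\sqrt N .$$
Since $1/(2r)\le\rho^2\le1$, this proves the claims about $\nu$ and $M$.

**The matrix $\Omega_K$.** We have $\Omega_K=\mathcal B(\omega)/\nu^2$, where $\omega$ is the antisymmetric part of $K\mathcal S_K(\Sigma)$. Lemma A.1 and $\|\Sigma\|_2\le\max_iy_i^2/N$ give $\|\omega\|_2\lesssim\rho^2\ell^2/N$. Moreover,
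$$\|\mathcal B(\omega)\|_2\le\|\omega\|_2\Big\|\sum_iA_i^2\Big\|_2\lesssim Nd\|\omega\|_2.$$
Hence $\|\Omega_K\|_2\lesssim\ell^2$.

For the nuclear norm, fix an antisymmetric $\omega$ and a $d\times d$ matrix $W$, both of spectral norm at most $1$. Then $\mathrm{tr}(W\mathcal B(\omega))$ is a quadratic form in $ND$ standard Gaussian variables. Its matrix is a Kronecker product of $\omega$ and a contraction, so it has trace $0$, spectral norm at most $1$, and Frobenius norm at most $\sqrt{ND}$.

Apply Lemma D.3 with $u=CN^2$. Take a union bound over $1/4$-nets for $\omega$ and $W$, of sizes at most $9^{N^2}$ and $9^{d^2}$. Since $d\le N\le d^2$, this gives $\|\mathcal B(\omega)\|_*\lesssim N^{3/2}d\,\|\omega\|_2$ simultaneously for all antisymmetric $\omega$. Hence $\|\Omega_K\|_*\lesssim\ell^2\sqrt N$.

The failure probabilities above sum to less than $d^{-10}$. The last claims follow from Theorem 4.4, since every iterate with $\tau_t\ge\bar\tau/20$ has error at most $\epsilon$. ∎

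## B Proofs of Technical Lemmas

### B.1 Proof of Lemma 5.2

All functions of $U$ used below have derivatives of order up to three of size $O_*(1)$ on an $e^{-C\bar\tau}$-neighborhood of $\mathcal D$. We apply Azuma's inequality to $O_*(\eta^{-2})$ stopped scalar sums, each with failure probability $\eta^4$. The total failure probability is at most $\eta$.

**Step 1: the residual.** Let $\phi_t=(\|p_t\|_2^2+\eta)^{1/2}$. By (5.2) and concavity of the square root,
$$\phi_{t+1}\le\phi_t+2p_t^\top K\xi/\phi_t+O_*(\eta^{3/2})\qquad(t<\bar t).$$
The middle term is $O_*(\eta)$. If $K\succeq kI$ with $k\ge e^{-3\bar\tau}$, its conditional mean is at most $-(2\eta k/N)(\phi_t-\sqrt\eta)$. Unroll the recursion from a fixed time $t_1$ and apply Azuma's inequality to the geometrically weighted martingale sum. Up to the first time that this lower bound on $K$ fails, or up to $\bar t$,
$$\phi_t\le(1-2\eta k/N)^{t-t_1}\phi_{t_1}+O_*(\sqrt\eta). \tag{B.1}$$

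First take $t_1=0$ and $k=\alpha^2D/4$, and stop at $t_0$ or on leaving $\mathbb B$. By (5.1) and (B.1), the conditional means of the steps have total norm $O(\delta')+O_*(\sqrt\eta)$. The martingale part of $U_t-U_0$ is $O_*(\eta\sqrt{t_0})=O_*(\sqrt\eta)$. So the iterates stay in $\mathbb B\subset\mathcal D$ through time $t_0$, and $\phi_{t_0}=O_*(\sqrt\eta)$.

Now take $t_1=t_0$ and $k=e^{-3\bar\tau}$ to obtain
$$p_t=O_*(\sqrt\eta)\qquad(t_0\le t\le\bar t). \tag{B.2}$$

From here on we also stop all sums at the first violation of (B.2). Call an increment *negligible* if it is $O_*(\eta^{3/2})$ and has conditional mean $O_*(\eta^{5/2})$. There are $O_*(\eta^{-2})$ steps, so by Azuma's inequality all partial sums of negligible increments are $O_*(\sqrt\eta)$.

**Step 2: removing the fast motion.** Drop the index $t$ and write $+$ for $t+1$. Define $JZ=\mathcal A(ZU^\top)$, so that $J^*v=\mathcal A^*(v)U$ and $JJ^*=K$. Put
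$$\Pi=\mathrm{id}-J^*K^{-1}J,\qquad u=\tfrac12K^{-1}p,\qquad u'=u+\xi,\qquad \Theta=u'u'^\top-uu^\top.$$
Equation (5.2) reads $K_+u_+=Ku'+\frac12\beta(\xi,\xi)$. For any vector $v$,
$$K_+v=Kv+J\big(\mathcal B(v\xi^\top)U\big)+\beta(v,\xi)+O_*(\eta^2\|v\|_2).$$
Extend $\beta$ linearly to matrices by $\beta[vv'^\top]=\beta(v,v')$. Since $\beta(u',\xi)-\frac12\beta(\xi,\xi)=\frac12\beta[\Theta]$, we get
$$u_+=u'-K^{-1}\Big(J\big(\mathcal B(u'\xi^\top)U\big)+\tfrac12\beta[\Theta]\Big)+O_*(\eta^{5/2}). \tag{B.3}$$
Let $\Phi=U-\mathcal A^*(u)U$, which is within $O_*(\sqrt\eta)$ of $U$. We have $\Phi_+-\Phi=-J^*(u_+-u')-\mathcal B(u_+\xi^\top)U$ exactly. Substituting (B.3) yields
$$\Phi_+-\Phi=-\Pi\big(\mathcal B(u'\xi^\top)U\big)+\tfrac12J^*K^{-1}\beta[\Theta]+O_*(\eta^{5/2}). \tag{B.4}$$

**Step 3: averaging.** By (3.1) and (B.2), $\mathbb E_t\xi=-(2\eta/N)Ku$ and $\mathbb E_t\xi\xi^\top=\eta^2\Sigma+O_*(\eta^{5/2})$. Up to $O_*(\eta^{5/2})$, therefore,
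$$\mathbb E_t[u'\xi^\top]=-\tfrac{2\eta}Nuu^\top K+\eta^2\Sigma,\qquad \mathbb E_t[\mathcal S_K(\Theta)K]=-\tfrac{2\eta}Nuu^\top K+\eta^2\mathcal S_K(\Sigma)K.$$
Hence $u'\xi^\top-\mathcal S_K(\Theta)K-\eta^2K\mathcal S_K(\Sigma)$ is negligible. By (3.3), $-\Pi(BU)=(\Lambda-B)U$. So (B.4) becomes
$$\Phi_+-\Phi=h(\Lambda-B)U+\mathcal Q_U[\Theta]+\text{negligible},$$
where
$$\mathcal Q_U[\Theta]=\tfrac12J^*K^{-1}\beta[\Theta]-\Pi\big(\mathcal B(\mathcal S_K(\Theta)K)U\big)$$
is linear in $\Theta$ and smooth in $U$.

The term $\mathcal Q_U[\Theta]$ differs from $\mathcal Q_{U_+}[u_+u_+^\top]-\mathcal Q_U[uu^\top]$ by a negligible increment. Indeed, by (B.3) and Taylor's formula, the difference is $O_*(\eta^{5/2})$ plus a term linear in $\xi$. The coefficient of that term is known at time $t$ and is $O_*(\|u\|_2^2)=O_*(\eta)$. Telescoping gives
$$U_t=U_{t_0}+h\sum_{j=t_0}^{t-1}(\Lambda_j-B_j)U_j+O_*(\sqrt\eta). \tag{B.5}$$

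Let $\bar U(\tau)$ interpolate linearly the first two terms on the right at the times $\tau=h(t-t_0)$, and put $X(\tau)=\bar U\bar U^\top$. This path stays within $O_*(\sqrt\eta)$ of the iterates. By smoothness and (B.2), it satisfies (T1) and (T2) with error $O_*(\sqrt\eta)$.

**Step 4: the determinant.** Because $\mathcal A^*(\xi)$ is traceless,
$$\log\det X_{t+1}-\log\det X_t=2\log\det(I+\mathcal A^*(\xi))=-\|\mathcal A^*(\xi)\|_F^2+O_*(\eta^3).$$
Before $t_0$ these increments sum to $O_*(\eta)$. Afterwards each equals $-hd$ plus a negligible increment. Hence $\log\det X_t=d\log a(h(t-t_0))+O_*(\sqrt\eta)$. With $\zeta=\eta^{1/3}$ and $t$ the nearest grid time,
$$X(\tau)+\zeta I\succeq X_t+\tfrac\zeta2I\succeq\Big(1+\frac{\zeta}{2\|X_t\|_2}\Big)X_t,$$
which gives (T3).

Finally, $U_{t_0}\in\mathbb B$ gives $X(0)\succeq\alpha^2I/2$. Apply the inequality $x^2-1-2\log x\le3(x-1)^2$, valid for $x\ge3/4$, to the singular values of $U_{t_0}/\alpha$. This gives $\mathrm{tr}X(0)/\alpha^2\le d+3/16+O_*(\eta)$, proving (T4). ∎

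### B.2 Proof of Lemma 5.3

Write $o$ for any quantity of norm at most $\sqrt\zeta\,e^{C\bar\tau}$. By the choice of $C_2$, it is smaller than any fixed power of $e^{-\bar\tau}$ that occurs below. Pairing (3.3) with $\lambda$ gives
$$q:=\lambda^\top K\lambda=\|\Lambda X^{1/2}\|_F^2=\langle\Lambda,BX\rangle. \tag{B.6}$$
Set $\gamma=2aD/N$, so that $a\asymp\delta'^2\gamma$ and $da\asymp\gamma/\delta^2$. Define two times by
$$\gamma(\tau_1)=\theta\ell^{11},\qquad d\,a(\tau_2)=\ell^7.$$
By (4.1), $0<\tau_1<\tau_2\le\ell-1$.

The proof has three stages. The signal emerges before $\tau_1$. The isotropic part $aI$ shrinks to polylogarithmic trace by $\tau_2$. After that, the iterate converges to $X^*$.

**Estimates for the first two stages.** Put
$$z=\mathrm{tr}X-(d-1)a,\qquad Q=X^{1/2}-\sqrt a\,I,\qquad Y=X-aI=Q^2+2\sqrt a\,Q.$$
We prove by a continuity argument that on $[0,\tau_2]$,
$$z\le4a+2\ell^6. \tag{B.7}$$
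It holds strictly at time $0$, where $z\le2a$ by (T4). Assume it holds up to the current time.

By (T3) and the AM–GM inequality, $\mathrm{tr}X^{1/2}\ge d\sqrt a-d\sqrt\zeta$. Expanding $\|Q\|_F^2$ then gives
$$\|Q\|_F^2+a/2\le z,\qquad\text{and so}\qquad \|X\|_2+\|Y\|_F\lesssim z.$$
At most $4z/a\le16+8d/\ell$ eigenvalues of $X$ lie below $a/4$. By Lemma C.1, $K\succeq(aD/8)I$, and consequently
$$\gamma N\|\lambda\|_2^2+\gamma\|\Lambda\|_2^2+a\|\Lambda\|_F^2\lesssim q. \tag{B.8}$$
Since $Y=(X^{1/2}+\sqrt aI)Q$, this gives $\|\Lambda Y\|_*\lesssim\sqrt{qz}$.

Condition 4.3 gives $\|B\|_2\lesssim\ell^2$ and $\|M-I\|_F\lesssim\ell^2\delta$. As $\Lambda$ is symmetric and traceless, (B.6) gives
$$q=\langle\Lambda,BY\rangle+\tfrac a2\langle\Lambda,M-I\rangle\lesssim\ell^2\sqrt{qz},\qquad\text{so}\qquad q\lesssim\ell^4z. \tag{B.9}$$
Taking the trace in (T1), and using (T2) and $\mathrm{tr}M=d$, we get
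$$\dot z=-z+2\langle\Lambda,X^*\rangle-\langle M-I,Y\rangle+o\ \le\ -\Big(1-\frac1{2\ell}\Big)z+2\langle\Lambda,X^*\rangle. \tag{B.10}$$
It remains to control $\langle\Lambda,X^*\rangle$.

**Stage 1: $\tau\le\tau_1$.** Let $\mathcal TZ=XZ+ZX$. We first establish the damped Gauss–Newton equation
$$(\gamma+\mathcal T)\Lambda=X^*+[\Omega,X]+E,\qquad\|E\|_2\le\gamma. \tag{B.11}$$
Symmetrize (3.3) and apply $\mathcal A^*/N$ to obtain
$$2a\mathcal H\Lambda+\mathcal H(Y\Lambda+\Lambda Y)=\mathcal HX+\mathcal H[\Omega,X]+\tfrac12\mathcal H\mathcal T(M-I).$$
Note that $[\Omega,X]=[\Omega,Y]$ and $\|\Omega\|_F^2\le\|\Omega\|_2\|\Omega\|_*\lesssim\ell^4\delta'd$. Conditions 4.2 and 4.3, Lemma C.1 and (B.8) give
$$\begin{aligned}
\|2a\mathcal H\Lambda-(\gamma+2a)\Lambda\|_2&\lesssim\delta'\sqrt{\gamma q},\\
\|(\mathcal H-\mathrm{id})(Y\Lambda+\Lambda Y)\|_2&\lesssim\delta\sqrt{qz},\\
\|\mathcal HX-X^*\|_2&\lesssim\delta,\\
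\|(\mathcal H-\mathrm{id})[\Omega,X]\|_2&\lesssim\delta\big(\|\Omega\|_2z+\|\Omega\|_F\sqrt{az}\big)\lesssim\ell^2\big(\delta z+\sqrt{\delta'\gamma z}\big),\\
\|\mathcal H\mathcal T(M-I)\|_2&\lesssim\|M-I\|_2\big(\|X\|_2+\delta\,\mathrm{tr}X\big)\lesssim\ell^2\theta(z+\gamma).
\end{aligned}$$
Together with (B.9), these give $\|E\|_2\lesssim\ell^2\big(\theta(1+z+\gamma)+\sqrt{\theta\gamma z}\big)$. By (B.7) and $\gamma\ge\theta\ell^{11}$, we have $\theta(1+z+\gamma)\lesssim\gamma\ell^{-5}$. So $\|E\|_2\lesssim\gamma\ell^{-1/2}$, which proves (B.11).

*The spectrum.* Let $w$ be the least eigenvalue of $X$, with unit eigenvector $v$. Equation (B.11) gives $(\gamma+2w)v^\top\Lambda v\ge-\gamma$, so $v^\top\Lambda v\ge-1$. At almost every time, $\dot w=v^\top\dot Xv\ge-(2+\|M\|_2)w-\zeta$. By (T4), $w\ge\frac12e^{-4\tau}$. All eigenvalues $w_j$ of $X$ therefore lie in $[e^{-5\ell},e^{2\ell}]$.

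*Solving (B.11).* Let $\mathcal R=(\gamma+\mathcal T)^{-1}$, so that $\mathcal RZ=\int_0^\infty e^{-\gamma x}e^{-xX}Ze^{-xX}dx$. Then $\|\mathcal RE\|_2\le1$ and
$$\|\mathcal R[\Omega,X]\|_2\le2\|\Omega\|_2\int_0^\infty e^{-\gamma x}\min\{\|X\|_2,1/x\}\,dx\lesssim\ell^3.$$
It follows that
$$\|\Lambda-\mathcal RX^*\|_2\lesssim\ell^3,\qquad \dot X=\mathcal T\mathcal RX^*+FX+XF^\top+o\quad\text{with }\|F\|_2\lesssim\ell^3. \tag{B.12}$$

*The potential.* Let $\psi=\langle X^*,\log X\rangle$, so that $|\psi|\le5\ell$. The derivative of the logarithm at $X$ is
$$\mathcal GZ=\int_0^\infty(X+xI)^{-1}Z(X+xI)^{-1}dx.$$
In an eigenbasis of $X$, it multiplies entry $(j,k)$ by $(\log w_j-\log w_k)/(w_j-w_k)$, read as $1/w_j$ when $w_j=w_k$. This factor is at least $2/(w_j+w_k)$, because the logarithmic mean is at most the arithmetic mean. The operators $\mathcal T$ and $\mathcal R$ act entrywise in the same basis. Therefore
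$$\langle X^*,\mathcal G\mathcal T\mathcal RX^*\rangle\ge2\sum_{j,k}\frac{(X^*_{jk})^2}{\gamma+w_j+w_k}=2\langle X^*,\mathcal RX^*\rangle\ge0.$$
This holds whether or not $X$ and $X^*$ commute. For the terms involving $F$,
$$\|\mathcal G(FX)\|_2\le\|F\|_2\int_0^\infty\frac{w_{\max}\,dx}{(w_{\min}+x)(w_{\max}+x)}\le\|F\|_2\Big(1+\log\frac{w_{\max}}{w_{\min}}\Big)\lesssim\ell^4.$$
Thus $\dot\psi\ge2\langle X^*,\mathcal RX^*\rangle-C\ell^4$. Integrating over a time at most $\ell$ gives $\int_0^\tau\langle X^*,\mathcal RX^*\rangle\lesssim\ell^5$.

By (B.12), $\langle\Lambda,X^*\rangle\le\langle X^*,\mathcal RX^*\rangle+C\ell^3$. Integrating (B.10) now yields $z\le4a+C\ell^5\le4a+\ell^6$. This improves (B.7), so the bound holds on all of $[0,\tau_1]$.

**Stage 2: $\tau_1\le\tau\le\tau_2$.** Here $a\le\gamma\le R^{-2}\ell^{-14}$ and $z\lesssim\ell^6\le da$. Since $\mathcal A(Y-X^*)=o$, Condition 4.1 gives
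$$\|Y-X^*\|_F\lesssim\delta\big(1+z+\sqrt{daz}\big)\lesssim\ell^3\sqrt\gamma.$$
This is less than $\sigma_r/4$. Let $P$ project onto the top $r$ eigenvectors of $X$. By Weyl's inequality, $YP$ is the best rank-$r$ approximation of $Y$. Hence
$$\chi:=\|XP-X^*\|_F\le2\|Y-X^*\|_F+a\sqrt r\lesssim\ell^3\sqrt\gamma.$$
Use $|\langle\Lambda,XP\rangle|\le\sqrt{q\,\mathrm{tr}(XP)}$, Lemma C.2, (B.8) and (B.9) to get
$$\langle\Lambda,X^*\rangle\lesssim\sqrt q\,\big(1+\chi\sqrt R+R\chi^2/\sqrt\gamma\big)\lesssim\sqrt q\lesssim\ell^5.$$
By (B.10), $z$ decreases whenever $z\ge\ell^6$. So $z\le\frac32\ell^6$, and (B.7) holds up to $\tau_2$. The bounds on $\mathrm{tr}X$ and $K$ claimed in the lemma follow on this interval.

**Stage 3: $\tau\ge\tau_2$.** Put $s=\tau-\tau_2$, so that $da=\ell^7e^{-s}$. With $P$ and $\chi$ as above, let
$$T=\mathrm{tr}\big(X(I-P)\big),\qquad \bar T=3\ell^7e^{-(1-1/\ell)s}.$$
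At $s=0$ we have $T\le z+da<\bar T$. Assume $T\le\bar T$ up to the current time.

The matrix $XP$ is a best rank-$r$ approximation of $X$, so $\chi\le2\|X-X^*\|_F$. Condition 4.1 gives $\|X-X^*\|_F\le C_0\delta(\sqrt{2r}\chi+T)+o$. Therefore
$$\chi\le2\|X-X^*\|_F\lesssim\delta\bar T. \tag{B.13}$$
This is much smaller than $\sigma_r$, so $P$ is separated by a spectral gap and Lemma C.2 applies. In particular $\mathrm{tr}X\lesssim\ell^7$, and (B.6) gives $q\le\|B\|_2^2\,\mathrm{tr}X\lesssim\ell^{11}$.

The determinant now prevents $K$ from degenerating. Let $c_0$ be as in Lemma C.1, let $k=\lceil c_0d\rceil$, and let $w$ be the $k$-th smallest eigenvalue of $X$. Apply the AM–GM inequality to the $d-r-k\ge d/2$ middle eigenvalues. Then (T3) gives
$$a^d\le3^r(w+\zeta)^k\big(7ae^{s/\ell}\big)^{d-r-k}.$$
Since $a\ge e^{-s}/d$ and $r\le d^{1/8}$, we have $(a/3)^r\ge e^{-d(1+s/\ell)}$. Hence $w+\zeta\ge a\,e^{-(3+2s/\ell)/c_0}$, and so $w\gtrsim ae^{-s/4}$. Lemma C.1 yields
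$$K\succeq(wD/2)I\succeq e^{-2\bar\tau}I,\qquad \|\Lambda\|_2\lesssim\delta'\sqrt{q/w}\lesssim\ell^2e^{5s/8}/\delta.$$
By (T2), Lemma C.2 and (B.13),
$$|\langle\Lambda,X(I-P)\rangle|=|\langle\Lambda,X^*-XP\rangle|+o\lesssim\delta\bar T\sqrt{R\ell^{11}}+\delta R\ell^2e^{5s/8}\bar T^2\lesssim\delta R\ell^9\bar T.$$
The rotation $\Omega$ does not change eigenvalues, so
$$\dot T=2\langle\Lambda,X(I-P)\rangle-\langle M,X(I-P)\rangle+o\le-T+\bar T/(2\ell).$$
It follows that $e^s(T-\bar T)$ is nonincreasing, and $T<\bar T$ persists. Finally, (B.13) and $\tau_2\le\ell-1$ give the claimed error bound. ∎

## C Proofs of the Lemmas Used in Appendix B

**Lemma C.1.** Assume (4.1) and Conditions 4.1 and 4.2.

(a) $\|\mathcal HZ-Z\|_2\lesssim\delta\|Z\|_*$ for every symmetric $Z$.

(b) $\|\mathcal A^*(\lambda)\|_2\le2\sqrt N\|\lambda\|_2$ for every $\lambda$.

(c) There is a constant $c_0\in(0,1/4)$ such that, if $X\succeq0$ has at most $c_0d$ eigenvalues below $w$, then $K(X)\succeq(wD/2)I$.

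*Proof.* For unit vectors $u,v$, apply Condition 4.1 to $uu^\top\pm vv^\top$, square, and subtract. This gives $|v^\top(\mathcal H(uu^\top)-uu^\top)v|\lesssim\delta$. Summing over the spectral decomposition of $Z$ proves (a). Part (b) follows from $|v^\top\mathcal A^*(\lambda)v|\le\|\lambda\|_2\|\mathcal A(vv^\top)\|_2$.

For (c), let $\Lambda=\mathcal A^*(\lambda)$ and let $P'$ project onto the eigenvectors with eigenvalues below $w$. Then $\|\Lambda P'\|_F^2=\lambda^\top\mathcal A(Z)$, where $Z$ is the symmetric part of $\Lambda P'$ and has rank at most $2c_0d$. For small $c_0$, Condition 4.1 gives
$$\|\Lambda P'\|_F\le d\big(\delta'+C_0\sqrt{2c_0}\big)\|\lambda\|_2\le\tfrac12\sqrt D\|\lambda\|_2.$$
Condition 4.2 gives $\|\Lambda\|_F^2\ge\frac34D\|\lambda\|_2^2$. The claim follows from $\lambda^\top K\lambda\ge w(\|\Lambda\|_F^2-\|\Lambda P'\|_F^2)$. ∎

**Lemma C.2.** Let $P$ project onto the top $r$ eigenvectors of $X\succeq0$, and suppose $\chi=\|XP-X^*\|_F\le1/(2R)$. Then $\mathrm{tr}(XP)\le2$. Moreover, every symmetric $\Lambda$, with $q=\|\Lambda X^{1/2}\|_F^2$, satisfies
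$$|\langle\Lambda,X^*-XP\rangle|\le3\chi\sqrt{Rq}+R\chi^2\|\Lambda\|_2.$$

*Proof.* We have $\mathrm{tr}(XP)\le1+\sqrt{2r}\chi\le2$. The $r$-th eigenvalue of $X$ is at least $1/(2R)$, so $\|\Lambda P\|_F^2\le2Rq$. With $H=X^*-XP$ and $P'=I-P$, write
$$H=PH+P'HP+P'X^*P'.$$
Each of the first two terms contributes at most $\chi\|\Lambda P\|_F$. The third is positive semidefinite. Since $X^*\preceq R(X^*)^2$, its trace is at most $R\|P'X^*\|_F^2=R\|P'H\|_F^2\le R\chi^2$. ∎

## D Auxiliary Lemmas

**Lemma D.1** (Liaw et al., 2017). Let $G$ have $n$ independent standard Gaussian rows, let $g$ be distributed as one row, and let $\mathcal X$ be a subset of the Euclidean unit ball. With probability at least $1-2e^{-u^2}$,
$$\sup_{x\in\mathcal X}\big|\|Gx\|_2-\sqrt n\|x\|_2\big|\le C\Big(\mathbb E\sup_{x\in\mathcal X}|\langle g,x\rangle|+u\Big).$$

**Lemma D.2** (Tropp, 2012). Let $Z_1,\dots,Z_N$ be independent, centered, symmetric $d\times d$ matrices with $\|Z_i\|_2\le L$. Then $\mathbb P(\|\sum_iZ_i\|_2\ge u)\le2d\,e^{-u^2/(8NL^2)}$.

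**Lemma D.3** (Hanson–Wright; Rudelson and Vershynin, 2013). For a standard Gaussian vector $g$ and a square matrix $L$, with probability at least $1-2e^{-u}$,
$$|g^\top Lg-\mathrm{tr}L|\le C\big(\|L\|_F\sqrt u+\|L\|_2u\big).$$
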